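# OPTIMAL COMPACT REPRESENTATIONS OF DIVERGENCE-FREE FIELDS ON GENERAL DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem represents every smooth divergence-free field on $\mathbb R^n$ by $n$ stream functions, attached to a cycle of coordinate planes. Unlike the curl, this representation fails for $n\ge4$ on periodic fields, on compactly supported fields and on some star-shaped domains. For $n\ge6$ it also loses a derivative. We show that an arbitrarily small, explicit perturbation of one plane makes it as expressive as the full antisymmetric matrix potential on every open set. With $n-3$ further planes it gains one Sobolev derivative, with or without zero boundary values. The number of potentials thus drops from $n(n-1)/2$ to $n$ for preserving supports, and to $2n-3$ for stability with zero boundary values. Both numbers are minimal among linear differential operators of any order.

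## 1 INTRODUCTION

Incompressible velocities, magnetic fields and certain self-supervised denoisers are maps $f:\Omega\subset\mathbb R^n\to\mathbb R^n$ subject to one linear constraint:

$$\operatorname{div}f=\sum_{i=1}^n\partial_if_i=0.\tag{E$_0$}$$

A model satisfies (E$_0$) exactly when it is obtained by applying a suitable differential operator to unconstrained potentials. In dimension three, the curl serves this purpose very well. It reaches every solution up to topological obstructions, it respects periodicity and boundary conditions, and its potential is one derivative smoother than $f$.

The standard operator with these properties in dimension $n$ acts on an antisymmetric matrix field $A$ by $(\operatorname{Div}A)_i=\sum_j\partial_jA_{ij}$. It uses $n(n-1)/2$ potentials. Anonymous (2027, Theorem 2) proved that $n$ are enough for smooth fields on the whole space: after relabeling the coordinates, $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ solves (E$_0$) if and only if

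$$f_i=\partial_{i+1}g_i-\partial_{i-1}g_{i-1},\qquad i\in\mathbb Z/n\mathbb Z,\tag{1}$$

for some smooth $g$. The potentials are built by integrating along coordinate lines, and the theorem does not address other domains, supports or estimates.

In this paper, we recover these properties of the curl with linearly many potentials. Our contributions are the following:

1. The exact regularity of the potentials in (1), and in its analogue for any connected graph (Theorem 1).
2. A first-order representation with $n$ potentials, arbitrarily close to (1), which has the same range as $\operatorname{Div}$ on every open set and does not enlarge the support of the potential (Theorem 2).
3. A first-order representation with $2n-3$ potentials which also gains a full derivative (Theorem 3).
4. Matching lower bounds for both constructions (Theorem 4).

**Table 1: Comparison for $n\ge6$.**

| Representation | Potentials | General domains, periodicity, compact support | Derivatives gained |
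|---|---|---|---|
| Matrix potential | $n(n-1)/2$ | yes | $+1$ |
| Path (Feng & Shang, 1995) | $n-1$ | no | $-1$ |
| Star (Anonymous, 2027, Thm. 1) | $n-1$ | no | $0$ |
| Cycle (Anonymous, 2027, Thm. 2) | $n$ | no | $-1$ |
| **Theorem 2** | $n$ | yes | not estimated |
| **Theorem 3** | $2n-3$ | yes | $+1$ |

## 2 RELATED WORK

**Representing divergence-free fields.** Feng & Shang (1995) already split a divergence-free field into $n-1$ planar Hamiltonian fields, which amounts to (1) with $g_n=0$. Results on general domains use the full matrix potential. This is the case for the regularity theory of Costabel & McIntosh (2010), the boundary conditions of Kelliher (2021) and the approximation rates of He et al. (2026). Richter-Powell et al. (2022) also give a form with $n$ potentials on the torus, at the price of order $n^2$ second derivatives. Sun (2026) uses $n-1$ potentials and a nonlocal Fourier decoder.

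**Underdetermined systems.** Gromov (1986, §2.3.8) showed that generic underdetermined linear operators have differential right inverses, and this idea motivates Theorem 2. The theorems of Stafford (1978), made constructive by Quadrat & Robertz (2014), abstractly yield $n$ generators with polynomial coefficients for the relations among $\partial_1,\dots,\partial_n$. They do not provide first order, sparsity or periodicity. Our proof uses the observability matrix of Silverman & Meadows (1967). One step in the proof of Theorem 4 adapts the argument of Peetre (1960).

**Complex symbols.** The link between complex zeros of symbols, the Nullstellensatz and estimates up to the boundary is classical (Smith, 1970). See Isett et al. (2025) for recent solution operators with prescribed support. Van Schaftingen (2013) and Cassese (2025) study how few derivatives suffice in Sobolev and Korn inequalities. Theorems 3 and 4 answer an analogous question for potentials. Cutting Grassmannians by Wronskian conditions is also a standard device (Eisenbud & Harris, 1983).

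## 3 THEORY

Throughout, $n\ge3$ and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. We write $a\wedge b=ab^\top-ba^\top$ and $E_{ij}=e_i\wedge e_j$, so that $\operatorname{Div}(\psi E_{ij})=(\partial_j\psi)e_i-(\partial_i\psi)e_j$. Proofs are deferred to Appendix B.

### 3.1 SPARSE FAMILIES OF COORDINATE PLANES FALL SHORT OF THE CURL

Let $G$ be a connected graph on $\{1,\dots,n\}$, with each edge oriented arbitrarily. Placing one potential on each edge gives

$$\mathcal B_Gg=\sum_{(k,l)\in G}\operatorname{Div}(g_{kl}E_{kl}).$$

The cycle gives (1). The following theorem contains the characterization (1) and makes it quantitative.

**Theorem 1.** *Let $\kappa=2-\min(\operatorname{diam}G,3)$. There is a linear map $f\mapsto g$, defined on the divergence-free fields of $H^1_{\rm loc}(\mathbb R^n)$, such that $\mathcal B_Gg=f$ and, for every integer $s\ge1$,*

$$f\in H^s_{\rm loc}\ \Longrightarrow\ g\in H^{s+\kappa}_{\rm loc}.$$

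*For each such $s$, some divergence-free $f\in H^s_{\rm loc}$ has no potential in $H^\sigma_{\rm loc}$ for any $\sigma>s+\kappa$.*

Thus (1) gains one derivative for $n=3$, gains none for $n=4,5$, and loses one for $n\ge6$. Moreover, the restriction to unconstrained potentials on the whole space cannot simply be dropped.

**Proposition 1.** *Suppose that $G$ is not complete. Then there are smooth divergence-free fields of each of the following kinds:*

1. *periodic with zero mean, and not equal to $\mathcal B_Gg$ for any smooth periodic $g$;*
2. *compactly supported, and not equal to $\mathcal B_Gg$ for any $g\in C_c^\infty$;*
3. *defined on a star-shaped open set $\Omega$, and not equal to $\mathcal B_Gg$ for any $g\in C^\infty(\Omega)$.*

### 3.2 ONE MOVING PLANE REPLACES ALL THE MISSING EDGES

By Proposition 1, no coordinate plane can be spared as long as only coordinate planes are used. We therefore let one plane depend on the point. Put

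$$t=x_1+\dots+x_n,\qquad w=e^{c\sin t},\qquad c=1/n^2.$$

Any $c>0$ would do, and this choice keeps the powers of $w$ below of moderate size. Let $I\subset\{1,\dots,n\}$ contain both ends of every non-edge of $G$. For $a_0,b_0\in\mathbb R^n$ and $\varepsilon>0$, define

$$a=a_0+\varepsilon\sum_{i\in I}w^ie_i,\qquad b=b_0+\varepsilon\sum_{j\in I}w^{(n+1)j}e_j,\qquad K=a\wedge b.\tag{2}$$

**Theorem 2.** *Let $\mathcal B(g,h)=\mathcal B_Gg+\operatorname{Div}(hK)$. There is a linear differential operator $\mathcal Q$, whose coefficients are smooth $2\pi$-periodic functions of $t$, such that*

$$\mathcal B(\mathcal QA)=\operatorname{Div}A\tag{3}$$

*for every smooth antisymmetric field $A$ on every open subset of $\mathbb R^n$. In particular, $\operatorname{supp}\mathcal QA\subset\operatorname{supp}A$.*

**Corollary 1.** *Let $\Omega\subset\mathbb R^n$ be open.*

1. *A field $f\in C^\infty(\Omega,\mathbb R^n)$ has smooth potentials for $\mathcal B$ if and only if it satisfies (E$_0$) and has zero flux through every smooth $(n-1)$-cycle of $\Omega$. The flux condition is automatic when $H^{n-1}_{\rm dR}(\Omega)=0$.*
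2. *A smooth field on $\mathbb T^n$ has smooth periodic potentials if and only if it satisfies (E$_0$) and has zero mean.*
3. *If $\Omega$ is simply connected, a field in $C_c^\infty(\Omega,\mathbb R^n)$ has potentials in $C_c^\infty(\Omega)$ if and only if it satisfies (E$_0$).*

**Remarks.** When $G$ is a tree, $\mathcal B$ has $n$ potentials, each differentiated in two directions. Two trees are of particular interest.

1) Take the path $1,2,\dots,n$, with $I=\{1,\dots,n\}$, $a_0=e_n$, $b_0=e_1$, and write $g_n=h$. We denote the resulting operator by $\mathcal C$:

$$(\mathcal Cg)_i=\mathbf 1_{i<n}\,\partial_{i+1}g_i-\mathbf 1_{i>1}\,\partial_{i-1}g_{i-1}+\sum_j\partial_j(K_{ij}g_n).\tag{4}$$

Each component involves at most three potentials. Setting $\varepsilon=0$ gives exactly (1), whereas Corollary 1 holds for every $\varepsilon>0$.

2) Take the star centered at $n$, with $I=\{1,\dots,n-1\}$ and $a_0=b_0=0$. Only $3n-3$ partial derivatives $\partial_jg_k$ then occur in total.

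### 3.3 A STABLE REPRESENTATION WITH $2n-3$ POTENTIALS

The operator $\mathcal Q$ may have high order, so (3) gives no gain of regularity. To obtain one, we add $n-3$ fixed planes. With $\gamma(\tau)=(1,\tau,\dots,\tau^{n-1})^\top$, let

$$\mathcal C^+g=\mathcal C(g_1,\dots,g_n)+\sum_{k=1}^{n-3}\operatorname{Div}\big(g_{n+k}\,\gamma(\tau_k)\wedge\gamma'(\tau_k)\big).\tag{5}$$

**Theorem 3.** *There are real numbers $\tau_1,\dots,\tau_{n-3}$ and $\varepsilon_0>0$, depending only on $n$, such that the following holds for $0<\varepsilon<\varepsilon_0$. Let $q\ge1$ be an integer, $1<p<\infty$, and $\Omega$ a bounded Lipschitz domain. Let $X$ be one of*

$$W^{q,p}(\mathbb R^n),\qquad W^{q,p}(\mathbb T^n),\qquad W^{q,p}(\Omega),\qquad W_0^{q,p}(\Omega).$$

*Then there is a bounded linear map $A\mapsto g$, from antisymmetric fields with entries in $X$ to $X^{2n-3}$, such that $\mathcal C^+g=\operatorname{Div}A$.*

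Every existence theorem for matrix potentials in these spaces therefore holds with $2n-3$ potentials. We record two cases.

**Corollary 2.** *Let $s\ge0$ be an integer and $\Omega$ a bounded Lipschitz domain.*

1. *If $H^{n-1}_{\rm dR}(\Omega)=0$, every divergence-free $f\in H^s(\Omega)$ equals $\mathcal C^+g$ with $\|g\|_{H^{s+1}}\le C\|f\|_{H^s}$.*
2. *If $\Omega$ is star-shaped with respect to a ball and $1<p<\infty$, every divergence-free $f\in W^{s,p}(\mathbb R^n)$ supported in $\overline\Omega$ equals $\mathcal C^+g$ with $g\in W_0^{s+1,p}(\Omega)$ and $\|g\|_{W^{s+1,p}}\le C\|f\|_{W^{s,p}}$.*

### 3.4 BOTH REPRESENTATIONS ARE MINIMAL

Neither variable coefficients nor higher derivatives can lower these counts.

**Theorem 4.** *Let $\mathcal Bg=\sum_{k=1}^m\mathcal B_kg_k$ be any linear differential operator with smooth coefficients on $\mathbb R^n$, from $m$ scalar potentials to vector fields, such that $\operatorname{div}\circ\,\mathcal B=0$.*

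1. *Suppose that for each antisymmetric $A\in C_c^\infty$ there is a smooth $g$ with $\mathcal Bg=\operatorname{Div}A$ and $\operatorname{supp}g\subset\operatorname{supp}A$. Then $m\ge n$. If $\mathcal B$ has order one, at least $3n-3$ derivatives $\partial_jg_k$ occur in it, and for $n\ge4$ some component involves at least three potentials.*
2. *Let $\mathcal B_k$ have order at most $r_k$, with $r_k\ge1$. Fix an integer $s\ge0$ and $1<p<\infty$. Suppose that for each ball $U$, every divergence-free $f\in C_c^\infty(U)$ equals $\mathcal Bg$ with $g_k\in W_0^{s+r_k,p}(U)$ and $\sum_k\|g_k\|_{W^{s+r_k,p}}\le C_U\|f\|_{W^{s,p}}$. Then $m\ge2n-3$.*

The bounds in part 1 are attained in the remarks of Section 3.2, and the bound in part 2 is attained by Corollary 2. For $n=3$ they give the three potentials and six derivatives of the curl.

## 4 DIVERGENCE-FREE ARCHITECTURE

Inserting smooth scalar networks in (4) or (5) produces an exactly divergence-free model. The operator $\mathcal Q$ only certifies expressivity and is never evaluated. The moving plane contributes

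$$\operatorname{Div}(hK)=(b\cdot\nabla h)\,a-(a\cdot\nabla h)\,b+h\,(a'\wedge b+a\wedge b')\mathbf 1,$$

where primes denote $d/dt$ and $\mathbf 1=(1,\dots,1)^\top$. This takes two directional derivatives and $O(n)$ arithmetic operations. In all, $\mathcal C$ takes $2n$ scalar directional derivatives, as (1) does, and $\mathcal C^+$ takes $4n-6$.

Stability transfers scalar approximation rates to fields. Let $\Omega$ be as in Corollary 2(1). Suppose that a class of networks approximates each $u\in H^{s+1}(\Omega)$ in $H^1$ with error at most $\delta\|u\|_{H^{s+1}}$. Since $\mathcal C^+:H^1\to L^2$ is bounded, $2n-3$ such networks approximate each divergence-free $f\in H^s$ in $L^2$ with error at most $C\delta\|f\|_{H^s}$.

## 5 CONCLUSION

The cyclic representation is a degenerate member of a family of operators with $n$ potentials, whose other members reach every field that the matrix potential reaches. Exactly $n$ potentials are needed to preserve supports. Exactly $2n-3$ are needed to gain a derivative under zero boundary conditions.

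## A LIMITATIONS

We do not estimate the order of $\mathcal Q$, or the dependence of the constants on $n$ and $\varepsilon$. The lower bound $2n-3$ uses zero boundary values, and fewer potentials may suffice without them. The paper contains no experiments and makes no claim about denoising performance.

## B PROOFS

Besides textbook algebra and topology, we use the following results. Here $s\ge0$ is an integer and $1<p<\infty$.

**(F1)** There is a linear map $f\mapsto A$ on divergence-free fields on $\mathbb R^n$ which satisfies $\operatorname{Div}A=f$ and sends $H^s_{\rm loc}$ to $H^{s+1}_{\rm loc}$ for all $s$. This is the regularized Poincaré operator (Costabel & McIntosh, 2010, (3.12) and Corollary 3.4, applied on concentric balls).

**(F2)** Both parts of Corollary 2 hold with $A$ and $\operatorname{Div}A$ in place of $g$ and $\mathcal C^+g$ (Costabel & McIntosh, 2010, Theorem 4.9, Proposition 4.1 and Remark 3.5; see also He et al., 2026, Lemma 2.2).

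**(F3)** On a bounded Lipschitz domain, $\operatorname{div}$ has a bounded linear right inverse from the mean-zero functions of $W_0^{s,p}$ to $(W_0^{s+1,p})^n$ (Bogovskiĭ's theorem; Galdi, 2011, §III.3).

Write $\Pi=\partial_1\cdots\partial_n$. Let $\Pi_i$ be this product with $\partial_i$ omitted, and $\Pi_{ij}$ the product with $\partial_i$ and $\partial_j$ omitted.

**Lemma 1.** *For any path $i=v_0,\dots,v_l=j$ with $i\ne j$, and any distribution $\psi$,*

$$\operatorname{Div}\big((\Pi_{ij}\psi)E_{ij}\big)=\sum_{r=1}^{l}\operatorname{Div}\big((\Pi_{v_{r-1}v_r}\psi)E_{v_{r-1}v_r}\big).$$

*Proof.* For $u\ne v$ we have $\operatorname{Div}((\Pi_{uv}\psi)E_{uv})=(\Pi_u\psi)e_u-(\Pi_v\psi)e_v$. The sum telescopes. □

### Proof of Theorem 1

*Existence.* Fix $\vartheta\in C_c^\infty(\mathbb R)$ with integral one, and define

$$J_ku(x)=\int\vartheta(y)\int_y^{x_k}u(x_1,\dots,x_{k-1},\tau,x_{k+1},\dots,x_n)\,d\tau\,dy.$$

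The operators $J_k$ are continuous on $L^2_{\rm loc}$ and commute with each other. They satisfy $\partial_kJ_k=\mathrm{id}$, and $\partial_lJ_k=J_k\partial_l$ for $l\ne k$. Hence they preserve $H^{s+1}_{\rm loc}$.

Take $A\in H^{s+1}_{\rm loc}$ from (F1). For $i<j$, put $\psi=\prod_{k\ne i,j}J_k\,A_{ij}$, so that $\Pi_{ij}\psi=A_{ij}$. Apply Lemma 1 along a fixed shortest path of $G$ from $i$ to $j$. Up to sign, the potential on an edge $\{k,l\}$ of this path is

$$\Pi_{kl}\psi=\prod_{u\in\{i,j\}\setminus\{k,l\}}\partial_u\prod_{v\in\{k,l\}\setminus\{i,j\}}J_v\,A_{ij}.$$

This contains no derivative if the path has length one, one derivative if it has length two, and at most two in all cases. Summing over $i<j$ gives $g\in H^{s+\kappa}_{\rm loc}$.

*Sharpness.* Choose $\varphi\in H^s_{\rm loc}(\mathbb R)$ that lies in no $H^{s'}_{\rm loc}$ with $s'>s$. Suppose that the field $f$ chosen below equals $\mathcal B_Gg$ with $g\in H^\sigma_{\rm loc}$. Integrating an $H^\sigma_{\rm loc}$ function against a test function of some of the variables gives an $H^\sigma_{\rm loc}$ function of the others.

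If $G$ is complete, take $f=\varphi(x_2)e_1$. Then $f\in H^{\sigma-1}_{\rm loc}$, so $\sigma\le s+1$.

If $i\ne j$ are not adjacent, take $f=\varphi(x_j)e_i$. We have

$$f_i=\sum_{l\text{ adjacent to }i}\pm\,\partial_lg_{il},\tag{6}$$

and neither $\partial_i$ nor $\partial_j$ occurs in this sum. Integrate against a test function of the variables other than $x_j$, with integral one, and move the derivatives onto it. This gives $\varphi\in H^\sigma_{\rm loc}$, so $\sigma\le s$.

If $i$ and $j$ are at distance at least three, take $f=\varphi(x_i-x_j)(e_i+e_j)$. Let $V$ consist of $i$ and its neighbors. The contributions of edges inside $V$ cancel, so

$$\varphi'(x_i-x_j)=\sum_{k\in V}\partial_kf_k=\sum_{\substack{k\in V,\ l\notin V\\ k,l\text{ adjacent}}}\pm\,\partial_k\partial_lg_{kl}.$$

No edge in the last sum contains $i$ or $j$. Integrating against a test function of the other $n-2$ variables gives $\varphi'\in H^\sigma_{\rm loc}$, so $\sigma\le s-1$. □

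### Proof of Proposition 1

Let $i\ne j$ be non-adjacent, and let $x''$ denote the other $n-2$ variables. By (6), the $i$-th component of $\mathcal B_Gg$ is a divergence in $x''$.

1. For periodic $g$, its average over $x''$ vanishes. This excludes $f=\sin(x_j)e_i$.

2. For compactly supported $g$, its integral over $x''$ vanishes. This excludes $f=\operatorname{Div}(\psi E_{ij})$ for any nonzero $\psi\ge0$ in $C_c^\infty$, since $\int f_i\,dx''=\partial_j\int\psi\,dx''$.

3. The set $\Omega=\mathbb R^n\setminus\{\tau e_j:\tau\ge0\}$ is star-shaped about $-e_j$. Let $f=\operatorname{Div}(|x|^{-n}E_{ij})$ and $D_\delta=\{x_i=0,\ x_j=-\delta,\ |x''|\le1\}$ for $0<\delta<1$. Then
$$\int_{D_\delta}f_i\,dx''=\int_{|x''|\le1}\frac{n\delta\,dx''}{(\delta^2+|x''|^2)^{(n+2)/2}}\ge c_n\delta^{-3},\qquad c_n>0.$$
The boundaries $\partial D_\delta$ stay in a compact subset of $\Omega$. If $f=\mathcal B_Gg$ with $g$ smooth on $\Omega$, the divergence theorem would bound these integrals uniformly in $\delta$. □

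Let $\mathcal R$ be the ring of differential operators on $\mathbb R^n$ whose coefficients are smooth $2\pi$-periodic functions of $t$. It is stable under formal transposition.

**Lemma 2.** *For every $N\ge0$ there are $H_r,C_{sr}\in\mathcal R$, for $0\le r,s\le N$, such that*

$$w^sH_r+\Pi\,C_{sr}=\delta_{sr}.\tag{7}$$

*Proof.* We may work with complex coefficients and take real parts at the end. Let $M$ be the left $\mathcal R$-module with generators $\omega_0,\dots,\omega_N$ and relations

$$\Pi\omega_r=0\quad(0\le r\le N),\qquad\sum_rw^r\omega_r=0.$$

It suffices to prove that $M=0$. Indeed, writing each generator as a combination of the relations then gives $\delta_{rs}=\tilde H_rw^s+\tilde C_{rs}\Pi$, whose transpose has the form (7).

*Step 1: a first-order system.* The operators $\theta_k=\partial_k-\partial_n$ commute with functions of $t$, and $\theta_n=0$. Put $z=e^{\mathrm it}$ and consider the commutative subring

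$$S=\mathbb C[\theta_1,\dots,\theta_{n-1},z,z^{-1}]\subset\mathcal R.$$

For $\sigma\in S$ we have $\partial_n\sigma=\sigma\partial_n+\sigma'$, where $\sigma'=\mathrm iz\,\partial\sigma/\partial z$.

Set $y_{r,j}=w^r\partial_1\cdots\partial_j\omega_r\in M$. Then $y_{r,n}=0$ and

$$\partial_ny_{r,j}=(rc\cos t-\theta_{j+1})\,y_{r,j}+y_{r,j+1},\qquad0\le j<n.\tag{8}$$

Collect these $d=n(N+1)$ elements in a column $Y$. Then (8) reads $\partial_nY=FY$ with $F\in S^{d\times d}$. The relation $\sum_ry_{r,0}=0$ reads $\ell_0Y=0$ for a constant row $\ell_0$.

Define $\ell_{q+1}=\ell_q'+\ell_qF$. Applying $\partial_n$ repeatedly gives $\ell_qY=0$ for all $q$. If the rows $\ell_q$ generate the $S$-module $S^d$, then $Y=0$. In that case $\omega_r=w^{-r}y_{r,0}=0$, as required.

*Step 2: the rows generate.* Suppose that they do not. The quotient of $S^d$ by the rows is nonzero and finitely generated, so it maps onto $S/\mathfrak m$ for some maximal ideal $\mathfrak m$. By the Nullstellensatz, there are $\theta^0\in\mathbb C^{n-1}$, $t_0\in\mathbb C$ and $v\in\mathbb C^d\setminus\{0\}$ with

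$$\ell_q(\theta^0,e^{\mathrm it_0})\,v=0\qquad\text{for all }q.$$

Let $Z(t)$ be the entire solution of $Z'=F(\theta^0,e^{\mathrm it})Z$ with $Z(t_0)=v$. The $q$-th derivative of $\ell_0Z$ is $\ell_q(\theta^0,e^{\mathrm it})Z$, which vanishes at $t_0$. Hence $\ell_0Z\equiv0$.

Put $\psi_{r,j}=e^{-rc\sin t}Z_{r,j}$, $\psi_{r,n}=0$ and $\theta_n^0=0$. By (8), $\psi_{r,j+1}=(d/dt+\theta^0_{j+1})\psi_{r,j}$. Each $\psi_{r,0}$ thus solves an equation with constant coefficients and is an exponential polynomial. Moreover,

$$\sum_re^{rc\sin t}\psi_{r,0}(t)=0\qquad(t\in\mathbb C).$$

Since $v\ne0$, some $\psi_{r,0}$ is nonzero. Let $r$ be the largest such index.

On the ray $t=\pi/2+\mathrm i\tau$, $\tau\ge0$, we have $\sin t=\cosh\tau$. Therefore

$$|\psi_{r,0}(\pi/2+\mathrm i\tau)|\le Ce^{C\tau-c\cosh\tau}.$$

The Laplace transform of this function of $\tau$ is thus entire. As the transform of an exponential polynomial, it is also rational and vanishes at infinity. So it is zero, and $\psi_{r,0}=0$, a contradiction. □

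### Proof of Theorem 2

Expand (2) as $K=\sum_{s=0}^Nw^sM_s$, with $N=n(n+2)$ and constant antisymmetric matrices $M_s$. The integers $i+(n+1)j$, for $0\le i,j\le n$, are distinct. Hence $M_{i+(n+1)j}=\varepsilon^2E_{ij}$ for $i,j\in I$.

By linearity, it suffices to define $\mathcal Q$ on fields $A=\varphi E_{ij}$. If $\{i,j\}$ is an edge, we place $\pm\varphi$ on that edge. Otherwise $i,j\in I$, and we set $r=i+(n+1)j$. Apply (7) to $\varphi$, multiply by $M_s$ and sum over $s$:

$$\varepsilon^2\varphi E_{ij}=(H_r\varphi)K+\sum_s(\Pi\,C_{sr}\varphi)M_s.$$

Take $h=\varepsilon^{-2}H_r\varphi$. The remaining sum is a linear combination of fields $(\Pi\chi)E_{kl}$ with $\chi=C_{sr}\varphi$. Apply Lemma 1 to $\psi=\partial_k\partial_l\chi$, along a path of $G$ from $k$ to $l$. It writes $\operatorname{Div}((\Pi\chi)E_{kl})$ as $\mathcal B_G$ applied to derivatives of $\chi$. All the potentials are thus obtained from $\varphi$ by operators of $\mathcal R$, and (3) holds. □

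### Proof of Corollary 1

By its definition and by (3), $\mathcal B$ has the same range as $\operatorname{Div}$ in each of the smooth, periodic and compactly supported classes. Contract fields with the volume form. Solutions of (E$_0$) become closed $(n-1)$-forms, and fields $\operatorname{Div}A$ become exact ones.

Part 1 is then de Rham's theorem. In part 2, necessity is clear, and for sufficiency we take $A_{ij}=\Delta^{-1}(\partial_jf_i-\partial_if_j)$. Part 3 follows from Poincaré duality, which gives $H_c^{n-1}(\Omega)^*\cong H^1_{\rm dR}(\Omega)=0$. □

We now write $\mathcal C^+g=\operatorname{Div}\sum_{k=1}^{2n-3}g_kK_k(t)$. For $\zeta\in\mathbb C^n$, let $\zeta^\perp=\{v\in\mathbb C^n:\zeta^\top v=0\}$.

**Lemma 3.** *One can choose $\tau_1,\dots,\tau_{n-3}$ and $\varepsilon_0$ so that, for $0\le\varepsilon<\varepsilon_0$, the vectors $K_k(t)\zeta$ span $\zeta^\perp$ for all $t\in\mathbb R$ and $\zeta\in\mathbb C^n\setminus\{0\}$.*

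*Proof.* These vectors lie in $\zeta^\perp$. They fail to span it exactly when some $\eta\notin\mathbb C\zeta$ satisfies $\eta^\top K_k\zeta=0$ for all $k$. Each of these equations depends only on the plane spanned by $\zeta$ and $\eta$, and defines a closed subvariety of the Grassmannian $\mathrm{Gr}(2,\mathbb C^n)$.

First let $\varepsilon=0$, and let $V_0$ be the subvariety defined by $K_1,\dots,K_n$. These equations say that cyclically consecutive rows of the $n\times2$ matrix $(\zeta,\eta)$ are linearly dependent. If no row vanished, the matrix would have rank one.

If exactly $z\ge1$ rows vanish, the others form at most $z$ arcs of proportional nonzero rows. An arc of length $l$ has $l+1$ parameters. These matrices therefore form a set of dimension at most $(n-z)+z=n$. Each plane has a four-dimensional family of bases, so $\dim V_0\le n-4$, where negative dimension means empty.

Next, $\eta^\top(\gamma(\tau)\wedge\gamma'(\tau))\zeta$ is the Wronskian of the independent polynomials $\eta^\top\gamma$ and $\zeta^\top\gamma$. It is therefore a nonzero polynomial in $\tau$. Given $V_{k-1}$, pick one plane in each irreducible component, and choose a real $\tau_k$ at which none of their Wronskians vanishes. The equation given by $K_{n+k}$ then cuts out $V_k\subset V_{k-1}$ with $\dim V_k\le n-4-k$. Thus $V_{n-3}$ is empty.

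It follows that $\max_k|\eta^\top K_k\zeta|$ has a positive minimum on the compact set of orthonormal pairs in $\mathbb C^n$. This persists for small $\varepsilon$, because $K_n(t)\to E_{n1}$ uniformly in $t$. □

**Lemma 4.** *With these choices and $0<\varepsilon<\varepsilon_0$, there is an even integer $L$ with the following property. For every antisymmetric matrix $P$ over $\mathcal R$ of order at most $L$, there is a column $P^\sharp\in\mathcal R^{2n-3}$ of order at most $L$ such that $\operatorname{Div}(Pu)=\mathcal C^+(P^\sharp u)$ for all scalar $u$.*

*Proof. Step 1: symbols at fixed $t$.* Let $\mathcal N\subset\mathbb C[\xi]^n$ be the module generated by the vectors $E_{ij}\xi$, and $\mathcal N_t$ its submodule generated by the $K_k(t)\xi$. Fix $\zeta\ne0$, and $j$ with $\zeta_j\ne0$. By Lemma 3, some polynomial

$$\delta(\xi)=\det(K_{k_1}\xi,\dots,K_{k_{n-1}}\xi,e_j)$$

is nonzero at $\zeta$. For $v\in\mathcal N$, Cramer's rule gives $\delta v=\sum_r\beta_rK_{k_r}\xi+\beta e_j$ with polynomial coefficients. Multiplying by $\xi^\top$ shows that $\beta=0$, so $\delta\mathcal N\subset\mathcal N_t$.

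The annihilator of $\mathcal N/\mathcal N_t$ therefore has no common zero outside the origin. By the Nullstellensatz, it contains all monomials of sufficiently high degree.

*Step 2: uniformity in $t$.* Let $\mathcal N^{(d)}$ be the space of vectors $p(\xi)\xi$, where $p$ is an antisymmetric matrix of real homogeneous polynomials of degree $d$. Consider the linear map

$$\Lambda_{t,d}:(\beta_k)_k\mapsto\sum_k\beta_k(\xi)K_k(t)\xi\in\mathcal N^{(d)},$$

defined on tuples of real homogeneous polynomials of degree $d$. Taking homogeneous and real parts in Step 1 shows that, for each $t$, it is onto when $d$ is large.

Surjectivity is open in $t$ and passes from $d$ to $d+1$. By compactness of the circle, there is $d_0\ge1$ such that $\Lambda_{t,d}$ is onto for all $t$ and all $d\ge d_0$. The right inverse $\Lambda^\top(\Lambda\Lambda^\top)^{-1}$ is then smooth and periodic in $t$.

*Step 3: lowering the order.* Let $P$ have order $d\ge d_0$ and principal symbol $p(t,\xi)$. By Step 2, there are $\beta_k(t,\xi)$, smooth and periodic in $t$, such that $\tilde p=p-\sum_k\beta_kK_k$ satisfies $\tilde p(t,\xi)\xi=0$. Write $\tilde p=\sum_{|\alpha|=d}\xi^\alpha\tilde p_\alpha(t)$, and define

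$$\tilde Pu=\sum_{|\alpha|=d}\partial^\alpha(u\,\tilde p_\alpha).$$

Then $\operatorname{Div}\tilde Pu=\sum_{\alpha,j}\partial^{\alpha+e_j}(u\,\tilde p_\alpha e_j)=0$. Indeed, for each multi-index $\mu$, the sum of the $\tilde p_\alpha e_j$ over $\alpha+e_j=\mu$ is the coefficient of $\xi^\mu$ in $\tilde p\,\xi$.

The antisymmetric operator $P_1=P-\sum_kK_k\beta_k(t,\partial)-\tilde P$ has order at most $d-1$, and

$$\operatorname{Div}Pu=\mathcal C^+\big(\beta(t,\partial)u\big)+\operatorname{Div}P_1u.$$

Repeat this until the remainder $P_*$ has order less than $d_0$. By Theorem 2, $\operatorname{Div}P_*u=\mathcal C^+(\mathcal QP_*u,0)$. Any even $L\ge d_0+\operatorname{ord}\mathcal Q$ has the required property. □

### Proof of Theorem 3 and Corollary 2

Write $X=X^q$ to display the order of the space. We claim that each $u\in X^q$ has a decomposition

$$u=\sum_{|\alpha|\le L}\partial^\alpha u_\alpha,\tag{9}$$

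where each map $u\mapsto u_\alpha$ is linear and bounded from $X^q$ to $X^{q+L}$.

On $\mathbb R^n$ and $\mathbb T^n$, expand the first factor in $u=(1-\Delta)^{L/2}(1-\Delta)^{-L/2}u$. For $W^{q,p}(\Omega)$, extend $u$ to $\mathbb R^n$, decompose it, and restrict. For $W_0^{q,p}(\Omega)$, fix $\vartheta\in C_c^\infty(\Omega)$ with integral one. By (F3), $u=\operatorname{div}v+\vartheta\int u$, where $v$ and $\vartheta\int u$ lie in $W_0^{q+1,p}$ and depend linearly and boundedly on $u$. Iterating $L$ times proves (9).

Apply (9) to each entry $A_{ij}$ and set

$$g=\sum_{i<j}\ \sum_{|\alpha|\le L}(E_{ij}\partial^\alpha)^\sharp\,(A_{ij})_\alpha.$$

By Lemma 4, $\mathcal C^+g=\operatorname{Div}A$. The operators in this sum have order at most $L$, and their coefficients are bounded together with all derivatives. They therefore map $X^{q+L}$ boundedly to $X^q$. This proves Theorem 3. Corollary 2 follows from (F2) with $q=s+1$. □

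### Proof of Theorem 4, part 1

*Step 1: a differential right inverse exists near some point.* Let $T=\mathcal B^\top$ be the formal transpose, and let $r\ge1$ bound its order. Put $(du)_{ij}=\frac12(\partial_iu_j-\partial_ju_i)$, so that $\int u\cdot\operatorname{Div}A=\int A:du$ for compactly supported $A$.

Let $T_q(x)$ be the matrix sending the $(q+r)$-jet of $u$ at $x$ to the $q$-jet of $Tu$. Let $\hat T_q(x)$ be this matrix with the rows computing $du(x)$ appended. The rank of a continuous matrix function is locally constant on a dense open set. By Baire's theorem, there is a point $x_0$ at which each of these ranks is locally constant.

Suppose that $\operatorname{rank}\hat T_q(x_0)>\operatorname{rank}T_q(x_0)$ for every $q\ge1$. Then there are polynomial fields $u_q$ such that $Tu_q=O(|x-x_0|^{q+1})$ and $W_q=du_q(x_0)$ has Frobenius norm one. Let $U_q$ be the closed ball with center $x_0+\rho_qe_1$ and radius $\rho_q/4$. Starting from $\rho_0=1$, choose $\rho_q\le\rho_{q-1}/4$ so small that

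$$|Tu_q|\le\rho_q^q\quad\text{and}\quad W_q:du_q\ge\tfrac12\qquad\text{on }U_q.$$

These balls are disjoint and accumulate only at $x_0$. Let $\chi_q$ be a fixed nonzero, nonnegative bump function rescaled to $U_q$. The series $A=\sum_q\rho_q^{q/2}\chi_qW_q$ converges in every $C^k$.

Take $g$ as in the hypothesis. By the support condition, $g\mathbf 1_{U_q}$ is smooth and $\mathcal B(g\mathbf 1_{U_q})=\operatorname{Div}(A\mathbf 1_{U_q})$. Pairing with $u_q$ gives

$$C^{-1}\rho_q^{n+q/2}\le\int_{U_q}A:du_q=\int_{U_q}g\cdot Tu_q\le C\|g\|_\infty\,\rho_q^{n+q},$$

with $C$ independent of $q$. This is impossible for large $q$.

Hence, for some $q$, the two ranks are equal and constant near $x_0$. The rows computing $du$ are then smooth combinations of the rows of $T_q$. That is, $d=R\circ T$ near $x_0$ for a differential operator $R$. Transposing gives $\operatorname{Div}=\mathcal B\circ R^\top$ there.

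*Step 2: $m\ge n$.* Replace all coefficients by their Taylor series at $x_0$. Let $O=\mathbb R[[x-x_0]]$ and $D=O\langle\partial_1,\dots,\partial_n\rangle$. The ring $D$ is a Noetherian domain, since its associated graded ring is $O[\xi]$. It therefore has a division ring of fractions, and rank is additive on exact sequences of $D$-modules.

Each element of $D$ is uniquely of the form $\sum_\alpha\partial^\alpha\circ a_\alpha$ with $a_\alpha\in O$, so $D$ is free as a left $\mathbb R[\partial]$-module. The Koszul complex of the left multiplications by $\partial_1,\dots,\partial_n$ is thus a free resolution of the right module $M=D/\sum_i\partial_iD$. Its last two maps are $\operatorname{Div}$ and $\operatorname{div}$. Tensoring it with the left module $O$ gives

$$\operatorname{Tor}^D_n(M,O)=\{\varphi\in O:\nabla\varphi=0\}=\mathbb R.\tag{10}$$

The identities $\operatorname{div}\circ\,\mathcal B=0$ and $\operatorname{Div}=\mathcal B\circ R^\top$ show that

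$$D^m\xrightarrow{\ \mathcal B\ }D^n\xrightarrow{\ \operatorname{div}\ }D\longrightarrow M\longrightarrow0$$

is exact. Since $M$ has rank zero, $\ker\mathcal B$ has rank $m-n+1$, so $m\ge n-1$. If $m=n-1$, this kernel is torsion-free of rank zero, and hence zero. Then $M$ has a free resolution of length two, which contradicts (10) because $n\ge3$.

*Step 3: first-order operators.* Write $\mathcal B_kg=K_k(x)\nabla g+v_k(x)g$. The second-order terms of $\operatorname{div}\circ\,\mathcal B_k=0$ force $K_k$ to be antisymmetric. The first-order terms then force $v_k=\operatorname{Div}K_k$. Thus $\mathcal B_kg=\operatorname{Div}(gK_k)$.

Discard the $K_k$ that vanish identically. By Step 2, we still have $m\ge n$. Let $S_k$ index the rows of $K_k$ that are not identically zero. By antisymmetry, $|S_k|\ge2$, and three conditions are equivalent: $j\in S_k$; the derivative $\partial_jg_k$ occurs in $\mathcal B$; the potential $g_k$ occurs in component $j$.

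Each pair $\{i,j\}$ lies in some $S_k$. Otherwise, the proof of Proposition 1(2) would give a field $\operatorname{Div}A$ with no compactly supported potential. With $y=\sum_k(|S_k|-2)$, it follows that

$$\binom n2\le\sum_k\binom{|S_k|}2\le m+\frac{y(y+3)}2.$$

Suppose that $\sum_k|S_k|=2m+y\le3n-4$. Then $y'=y+m-n$ satisfies $0\le y\le y'\le n-4$. The right-hand side above is at most

$$n+\frac{y'(y'+3)}2\le n+\frac{(n-4)(n-1)}2<\binom n2,$$

a contradiction. So $\sum_k|S_k|\ge3n-3$. For $n\ge4$ this exceeds $2n$, and some index lies in three of the sets $S_k$. □

### Proof of Theorem 4, part 2

Let $b_k(\zeta)$ be the part of degree $r_k$ of the symbol of $\mathcal B_k$ at $x=0$. Since $\operatorname{div}\circ\,\mathcal B=0$, we have $b_k(\zeta)\in\zeta^\perp$.

*Step 1: the $b_k(\zeta)$ span $\zeta^\perp$ for every complex $\zeta\ne0$.* Otherwise, some $\eta\notin\mathbb C\zeta$ satisfies $\eta^\top b_k(\zeta)=0$ for all $k$. Multiplying $\zeta$ by a complex number, we may assume that $\nu=\operatorname{Re}\zeta$ is a unit vector.

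Let $U$ be the unit ball centered at $-\nu$. On $U$, the function $\rho=-\nu\cdot x-|x|^2/2$ is comparable to the distance to $\partial U$. For large $\lambda$, put

$$\phi=e^{\lambda\zeta^\top x},\qquad u=\phi\,\eta,\qquad\mu=\lambda^{-(n+1)/2}.$$

The slice $\{\nu\cdot x=-\tau\}$ of $U$ has radius at most $\sqrt{2\tau}$. Hence $\int_U|\phi|^\alpha\le C_\alpha\mu$ for each $\alpha>0$.

Let $x'$ be the projection of $x$ orthogonal to $\nu$. Let $\chi$ be a fixed nonzero, nonnegative bump function rescaled to the cylinder

$$\{|x'|\le\lambda^{-1/2},\ -3/\lambda\le\nu\cdot x\le-2/\lambda\}.$$

For large $\lambda$ this cylinder lies in $U$, and its volume is a constant times $\mu$. Set $W=\eta\wedge\zeta\ne0$ and $f=\lambda^{-1}\operatorname{Div}(\chi\,\overline\phi\,\overline W)$. Each derivative costs a factor of at most $C\lambda$, and integration by parts gives the identity below:

$$\|f\|_{W^{s,p}}\le C\lambda^s\mu^{1/p},\qquad\Big|\int f^\top u\Big|=\tfrac12|W|^2\int\chi|\phi|^2\ge C^{-1}\mu.\tag{11}$$

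Apply the hypothesis to the real and imaginary parts of $f$ to obtain $g$. Since $\eta^\top b_k(\zeta)=0$, we have $|\mathcal B_k^\top u|\le C\lambda^{r_k}(|x|+\lambda^{-1})|\phi|$ on $U$. As $|\phi|=e^{-\lambda\rho-\lambda|x|^2/2}$, this implies

$$\rho^{s+r_k}|\mathcal B_k^\top u|\le C\lambda^{-s-1/2}|\phi|^{1/2}.$$

Hardy's inequality on $W_0^{s+r_k,p}(U)$ gives $\|\rho^{-s-r_k}g_k\|_{L^p}\le C\|g_k\|_{W^{s+r_k,p}}$. By Hölder's inequality,

$$\Big|\int f^\top u\Big|=\Big|\sum_k\int g_k\,\mathcal B_k^\top u\Big|\le C\lambda^s\mu^{1/p}\cdot\lambda^{-s-1/2}\mu^{1-1/p}=C\lambda^{-1/2}\mu.$$

This contradicts (11) as $\lambda\to\infty$.

*Step 2: counting.* The spaces $\zeta^\perp$ form a vector bundle $\mathcal F$ on $\mathbb{CP}^{n-1}$, with an exact sequence

$$0\to\mathcal F\to\mathcal O^n\to\mathcal O(1)\to0.$$

By Step 1, the $b_k$ define a surjection $\bigoplus_k\mathcal O(-r_k)\to\mathcal F$. In particular $m\ge n-1$, and the kernel $\mathcal K$ is a bundle of rank $m-n+1$.

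In the cohomology ring $\mathbb Z[h]/(h^n)$, Whitney's formula gives the total Chern class

$$c(\mathcal K)=(1+h)\prod_{k=1}^m(1-r_kh).$$

Thus $c_j(\mathcal K)=(-1)^j(\sigma_j-\sigma_{j-1})h^j$, where $\sigma_j$ is the $j$-th elementary symmetric function of the positive numbers $r_k$.

If $m\le2n-4$, then $\mathcal K$ has rank at most $n-3$. Its classes $c_{n-2}$ and $c_{n-1}$ vanish, so $\sigma_{n-3}=\sigma_{n-2}=\sigma_{n-1}$. But $1\le n-2\le m-1$, and Newton's inequalities give $\sigma_{n-2}^2>\sigma_{n-3}\sigma_{n-1}$. Hence $m\ge2n-3$. □
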